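# Collective Learning of Gaussian Processes under Unknown Well-Conditioned Projections with Subcubic Data per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that observe one Gaussian process through different linear maps of their inputs need to learn those maps in order to add their models together. We study this problem in high dimension $d$, for the squared exponential kernel, standard Gaussian inputs, and arbitrary unknown $d\times d$ maps whose singular values are bounded above and below.

We give a polynomial-time algorithm that recovers all the maps, up to one common orthogonal matrix, from $d^{13/5+\epsilon}$ samples per agent, even with only two agents. If the number of agents is a sufficiently large polynomial in $d$, then $d^{5/2+\epsilon}$ samples per agent suffice. When the total sample size is a non-integer power of $d$, one additive fusion step then gives every agent, up to $o(1)$, the optimal risk of a central learner that knows all the maps and holds all the data.

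We also prove two lower bounds that allow unlimited computation. A bounded number of agents need order $d^{5/2}$ samples each merely to learn a kernel. With $o(d^3)$ samples each, agents that fit their maps separately obtain asymptotically uncorrelated coordinates when the true maps are random rotations.

## 1 Introduction

Distributed Gaussian process (GP) methods [2, 3] combine local summaries under the assumption that all agents share a kernel and a coordinate system. The COOL-GP framework of Hoang et al. [1] removes this assumption using a parameterization from [4]. Agent $i$ observes $f_i(x)=u(W_ix)$, where the GP $u$ is shared and the projection matrix $W_i$ is private and unknown. Each agent fits its projection, expresses its evidence in terms of $u$, and adds it to the evidence of its peers.

The analysis in [1] bounds the Monte Carlo error of this sum. It leaves open whether the projections can be learned, and hence whether fusion across domains helps. There are three obstacles: (a) an agent's marginal likelihood depends only on $W_i^\top W_i$; (b) the linear and quadratic parts of $f_i$ leave about half of the $d^2$ parameters undetermined, even if $u$ is known; and (c) with far fewer than $d^3$ samples, an estimate of the cubic part is almost entirely noise.

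This paper overcomes these obstacles for Gaussian inputs and well-conditioned projections (Section 2). With $n=d^\alpha$ samples per agent, the results are as follows.

| Task | Polynomial-time algorithm | Impossible for any algorithm |
|---|---|---|
| One agent learns its kernel | $\alpha>5/2$ | $\alpha\le 5/2$ |
| Two agents learn compatible projections | $\alpha>13/5$, at the minimax rate up to $d^{o(1)}$ | $\alpha\le 5/2$ |
| A large polynomial number of agents do so | $\alpha>5/2$ | no matching bound |
| Agents do so without communicating | not studied | $\alpha<3$ |

Thus a massive network can fuse its models at the same exponent at which a single member can first learn its own hyperparameters. The construction has three parts. The spectrum of a locally estimated matrix pencil is especially stable near zero, which gives the agents many small matching subspaces (Section 3). These subspaces start a tensor power iteration (Section 4.1). Relaying the iteration through many peers removes the noise on one of its two sides (Section 4.2).

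The closest earlier algorithms concern average-case isomorphism of explicitly given tensors, under orthogonal and unitary maps [5] or over finite fields [6]. Here the maps are non-orthogonal and the tensors are observed at vanishing signal-to-noise ratio. Sharp results for multi-index models [7] concern projections of fixed rank.

Several ideas are borrowed. Comparing spectra through Cauchy weights comes from graph matching [8], as does amplifying a few matched features [9]. We also use tensor power iteration [10], relative perturbation bounds as in [11], a net argument in the style of [12], and the consistency along paths that underlies synchronization [13]. The dependence of kernel risk on integer powers of $d$ is known from [14].

## 2 Background and Notation

Let $u$ be a centered GP on $\mathbb R^d$ with covariance $\exp(-\|z-z'\|^2/2d)$. This is the unit-scale GP of [1] with a factor $d^{-1/2}$ moved out of the projection. Agent $i\in\{1,\dots,s\}$ has a fixed unknown matrix $W_i\in\mathbb R^{d\times d}$ with singular values in $[1/L,L]$. Given $u$, it receives $n$ independent samples
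$$x\sim\mathcal N(0,I_d),\qquad y=f_i(x)+\sigma\xi,\qquad f_i(x)=u(W_ix),\quad \xi\sim\mathcal N(0,1).$$
The constants $L\ge2$ and $\sigma>0$ are fixed. Up to rounding, $n=d^\alpha$ and $sn=d^\beta$ for fixed $\alpha,\beta$, and $d\to\infty$. The algorithms assume $5/2<\alpha\le3$. Running times count real arithmetic operations and eigendecompositions. Put
$$\nu=d^3/n,\qquad t_i=\|W_i\|_F^2/d,\qquad \gamma_i=e^{-t_i/2}.$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|T\|_{\rm inj}$ for the supremum of $\langle T,x\otimes y\otimes z\rangle$ over unit vectors. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^\epsilon Y$ w.o.p. for every $\epsilon>0$. We write $X\ll Y$ if $X\le d^{-c}Y$ for some constant $c>0$. Constants may depend on $L,\sigma,\alpha,\beta$, but not otherwise on the $W_i$.

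Let $\mathrm{He}_p$ be the Hermite tensor, so that $\mathbb E[F(x)\mathrm{He}_p(x)]=\mathbb E\nabla^pF(x)$. Define the coefficients
$$C_{ip}=(-1)^{\lfloor p/2\rfloor}d^{p/2}\,\mathbb E_x[f_i(x)\mathrm{He}_p(x)],\qquad \|f_i\|_{L^2}^2=\sum_{p\ge0}\frac{\|C_{ip}\|_F^2}{p!\,d^p}.\tag{1}$$
Each agent splits its data into a constant number of equal batches. Averaging $y\,\mathrm{He}_p(x)$ over one batch gives an unbiased estimate $\widehat C_{ip}$. In matrix products, a tensor of order $p$ is read as a $d\times d^{p-1}$ matrix.

## 3 Agent Representation

We omit the agent's index in this section. Two *pilot* batches give the estimates $\widehat C_p$ and $\widehat C_p'$.

### 3.1 Local Estimate of the Hyperparameters

The agent computes
$$\hat t=\frac{\langle\widehat C_2,\widehat C_2'\rangle}{d\,\langle\widehat C_1,\widehat C_1'\rangle},\qquad \hat\gamma=e^{-\hat t/2},\qquad \widehat\Sigma=\frac{\widehat C_3\widehat C_3'^\top+\widehat C_3'\widehat C_3^\top}{2\hat\gamma\,\hat t^{\,2}d^2}.\tag{2}$$
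The matrix $\widehat\Sigma$ estimates $\gamma W^\top W$ and is positive definite w.o.p. If any step is undefined, the agent outputs zero. It then whitens its coefficients:
$$\tilde v=\widehat\Sigma^{-1/2}\widehat C_1,\qquad \widetilde A=d^{-1/2}\,\widehat\Sigma^{-1/2}\widehat C_2\widehat\Sigma^{-1/2},\qquad \widetilde T=(\widehat\Sigma^{-1/2})^{\otimes3}\widehat C_3^{\rm fresh}.$$
Each copy of $\widetilde T$ uses a new batch. What remains unknown is the matrix $U=\sqrt\gamma\,W\widehat\Sigma^{-1/2}$, which is only approximately orthogonal.

### 3.2 Spectral Windows

Choose a number of windows $k$, a window size $b$ and a noise level $\nu_*$ by
$$(k,b,\nu_*)=\begin{cases}(\lceil d^{2/5}\rceil,\ d^{2/5},\ \nu^2)&\text{if }\alpha>13/5,\\ (\lceil d^{1/4}\rceil,\ d^{1/4}\sqrt\nu,\ \nu)&\text{if }\alpha\le13/5.\end{cases}$$
In both cases,
$$\nu\ll b\le\sqrt d,\qquad k\nu\sqrt b\ll d,\qquad \max(b,\nu_*)\ll k^2\ll d,\qquad \max(\nu_*,\sqrt d)\ll kb\ll d.\tag{3}$$
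With $\eta=b/d$, the agent's windows are
$$H_a=\big(I+(\widetilde A/\eta-aI)^2\big)^{-1},\qquad a=1,\dots,k.$$

**Remark 1.** All the windows lie near zero. The window at energy $z$ is determined by the pencil $d^{-1/2}\widehat C_2-z\widehat\Sigma$, in which the large error of $\widehat\Sigma$ is multiplied by $z$. The windows can therefore be much narrower than the accuracy of the learned kernel would suggest.

## 4 Model Fusion

### 4.1 Pairwise Agent Fusion

For agents $i,j$, define a filter $\Pi$ and a bilinear map $\mathcal T$ on $d\times d$ matrices by
$$\Pi X=\sum_{a=1}^kH_{ia}XH_{ja},\qquad \langle\mathcal T(X,X'),Z\rangle=\langle\widetilde T_i,(X\otimes X'\otimes Z)\widetilde T_j\rangle.$$
Evaluate a complete binary tree of height $2r$, where $r$ is a large constant depending on $\alpha$.

- Every leaf has value $\Pi(\tilde v_i\tilde v_j^\top)$.
- A node at height $1,\dots,r$ whose children have values $X,X'$ has value $\Pi\mathcal T(X,X')$.
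- A higher node has value $\mathcal T(X,X')$.

Each internal node uses fresh copies of both tensors. Denote the value at the root by $X_{ij}$.

### 4.2 Decentralized Multi-Agent Fusion

Agent 1 fixes the orientation. For $j\ne1$, set
$$X_j=\begin{cases}X_{1j}&\text{if }\alpha>13/5,\\ \sum_{i\notin\{1,j\}}X_{1i}X_{ji}^\top&\text{if }\alpha\le13/5,\end{cases}\tag{4}$$
where the two factors in each product use disjoint fresh batches of the relay $i$. Let $\widehat O_j$ be the orthogonal polar factor of $X_j$, with $\widehat O_1=I$. The learned projection is
$$\widehat W_j=\hat\gamma_j^{-1/2}\,\widehat O_j\widehat\Sigma_j^{1/2}.$$
Using one last batch, the network forms
$$\widehat G_p=\frac1s\sum_{j=1}^s\hat\gamma_j^{-1}(\widehat W_j^{-\top})^{\otimes p}\widehat C_{jp},\qquad 3\le p<\beta.\tag{5}$$
The sums in (4) and (5) can be computed by the tree message passing of [1].

Agent $j$ predicts with the polynomial $\hat f_j$ whose coefficients (1) are its own estimates for $p\le2$, and $\hat\gamma_j(\widehat W_j^\top)^{\otimes p}\widehat G_p$ for $3\le p<\beta$. It predicts zero if this polynomial has $L^2$ norm above $d$.

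## 5 Theoretical Analysis

All results concern the model of Section 2. We first compare each agent's windows with common ones that depend only on $u$:
$$A=-\sqrt d\,\nabla^2u(0),\qquad h_a=\big(I+(A/\eta-aI)^2\big)^{-1},\qquad \delta_a=h_a^{1/4}.$$

**Lemma 1 (Representation Loss).** *Let $5/2<\alpha\le3$. For every agent,*
$$\|\widehat\Sigma_i/\hat\gamma_i-W_i^\top W_i\|_F\prec\nu,\qquad \|U_iU_i^\top-I\|_F\prec\nu,\qquad |\hat\gamma_i-\gamma_i|\prec d^{-1/2}.$$
*W.o.p., $\|U_i\|$ and $\|U_i^{-1}\|$ are bounded by a constant, and*
$$\max_a\big\|\delta_a^{-1}(U_iH_{ia}U_i^\top-h_a)\delta_a^{-1}\big\|\ll1.\tag{6}$$

**Proof.** See Appendix B.

Let $\overline X_{ij}$ be the value at the root when every fresh tensor of agent $j$ is replaced by its mean given $u$ and the pilot data.

**Lemma 2 (Pairwise Loss).** *Let $X=X_{ij}$ if $13/5<\alpha\le3$, and $X=\overline X_{ij}$ if $5/2<\alpha\le13/5$. Then $X=c_{ij}(U_i^\top U_j+\Delta)$, where $c_{ij}\ge1$ w.o.p. and $\|\Delta\|_F\prec\sqrt{\nu_*}$.*

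**Proof.** See Appendices C and D.

These lemmas give the main result.

**Theorem 1 (Projection Loss).** *Let $5/2<\alpha\le3$. There is a constant $\beta_0(\alpha)$ with the following property. If either $\alpha>13/5$ and $s\ge2$, or $s\ge d^{\beta_0}$, then the algorithm runs in polynomial time and*
$$\min_{O\ \mathrm{orthogonal}}\ \max_j\|\widehat W_j-OW_j\|_F\prec d^3/n\ll\sqrt d.$$

Since $\|W_j\|_F\asymp\sqrt d$, the relative error vanishes. The matrix $O$ is not identifiable, because the law of $u$ is orthogonally invariant.

Define $\mathcal R_j(\beta)=\sum_{p>\beta}e^{-t_j}t_j^p/p!$.

**Theorem 2 (Fusion Loss).** *Let $\beta$ be a non-integer. Under the hypotheses of Theorem 1, every agent has*
$$\mathbb E\|\hat f_j-f_j\|_{L^2}^2=\mathcal R_j(\beta)+o(1).$$
*For any $s\ge1$, a predictor that knows every $W_i$ and all $sn$ samples has risk at least $\mathcal R_j(\beta)-o(1)$.*

**Proof of Theorems 1 and 2.** See Appendix E.

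**Remark 2.** For $\alpha<3$, an isolated agent has risk at least $\mathcal R_j(\alpha)-o(1)$, which is bounded away from zero. After fusion its limiting risk is $\mathcal R_j(\beta)$, which tends to zero as $\beta$ grows. Its own sample size stays the same.

The remaining two theorems place no restriction on computation.

**Theorem 3 (Cost of Learning a Kernel).** *For any fixed $0<\alpha\le\beta$ and all large $d$, every estimator $\widehat S$ based on all the data satisfies*
$$\sup_{W_1,\dots,W_s}\mathbb E\|\widehat S-W_1^\top W_1\|_F^2\ge c\min\Big(d,\frac{d^6}{sn^2}\Big).$$
*The same bound holds for $\mathbb E\min_O\|\widehat W_1-OW_1\|_F^2$.*

**Proof.** See Appendix F.

For a bounded number of agents, the kernel estimate in Lemma 1 and the estimate in Theorem 1 are therefore rate optimal up to $d^{o(1)}$.

**Theorem 4 (Cost of Fitting Projections Separately).** *Let $W_1,W_2$ be independent Haar orthogonal matrices, independent of $u$, and let $n\le d^3$. Suppose that each $\widehat W_i$ depends only on agent $i$'s data and on shared independent randomness, and that $\|\widehat W_i\|\le L$. Then*
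$$\frac1d\Big|\mathbb E\langle\widehat W_1^\top\widehat W_2,\ W_1^\top W_2\rangle\Big|\le C\Big(\sqrt{n/d^3}+\frac1d\Big).$$

**Proof.** See Appendix G.

**Remark 3.** Correct projections make the left side equal to 1. Theorem 4 covers projections fitted before the first exchange of messages. It does not cover the later updates in [1], which use the fused model. It is a statistical counterpart of the topological obstructions to canonical coordinates in [16].

## 6 Conclusion

For Gaussian inputs and well-conditioned projections, agents with different unknown kernels can attain the centralized risk in polynomial time. They can do so with too few samples to learn the cubic part of their own functions, or to find common coordinates separately.

Three limitations remain. For two agents we have no efficient algorithm when $5/2<\alpha\le13/5$. For massive networks, $\beta_0$ is not optimized and we do not prove that the exponent $5/2$ is necessary. Finally, the algorithmic results do not cover ill-conditioned projections, including typical draws from the square Gaussian prior in [1].

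## A Preliminaries

**Gaussian tools.** Let $G,G'$ be independent arrays of standard normal entries. We use the following standard facts [19].

- **(G1)** All moments of a seminorm of a Gaussian polynomial of bounded degree are comparable. A bound on its mean therefore gives a $\prec$ bound.
- **(G2)** Increasing the covariance of a centered Gaussian vector increases the mean of every seminorm.
- **(G3)** By Sudakov–Fernique, $\mathbb E\|BGP\|\le C(\|B\|_F\|P\|+\|B\|\|P\|_F)$ and $\mathbb E\|J^{\otimes3}G\|_{\rm inj}\le C\|J\|^2\|J\|_F$.
- **(G4)** Let $\Theta_1,\Theta_2$ be jointly Gaussian and centered, each with covariance at most $CI$. For any family of bilinear forms $\Lambda$,
$$\mathbb E\sup|\Lambda(\Theta_1,\Theta_2)-\mathbb E\Lambda(\Theta_1,\Theta_2)|\le C'\,\mathbb E\sup|\Lambda(G,G')|.$$

To obtain (G4), replace the mean by an independent copy, rotate the two copies by $45^\circ$, and apply (G2).

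**The coefficients of $f_i$.** Let $g\sim\mathcal N(0,I_d)$, and let $\mathcal W$ be the isonormal Gaussian process on $L^2(g)$. We may realize $u$ as
$$u(z)=\mathcal W\big(\cos(g^\top z/\sqrt d)+\sin(g^\top z/\sqrt d)\big).$$
With $S_i=W_iW_i^\top$, Gaussian integration in $x$ gives
$$C_{ip}=\gamma_i(W_i^\top)^{\otimes p}\,\mathcal W(g^{\otimes p}\chi_i),\qquad \chi_i=\exp\Big(-\frac{g^\top S_ig-\operatorname{tr}S_i}{2d}\Big).$$
The function $\chi_i$ is even and bounded, and $\|\chi_i-1\|_{L^q}=O(d^{-1/2})$ for each $q$. Weighting the law of $g$ by $\chi_i$, or by $\chi_i\chi_j$, gives a measure of the form
$$c_0\,\mathcal N(0,\Gamma),\qquad c_0=1+O(1/d),\qquad \|\Gamma-I\|=O(1/d).\tag{7}$$

The tensors $G_p=\mathcal W(\mathrm{He}_p(g))$ are independent and have covariance at most $p!\,I$. Each term of $g^{\otimes p}-\mathrm{He}_p(g)$ has a factor $I$ in place of $g\otimes g$. Hence, for fixed $p\ge1$,
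$$\|C_{ip}-\gamma_i(W_i^\top)^{\otimes p}G_p\|_F\prec d^{(p-1)/2},\qquad d^{-p}\|C_{ip}\|_F^2=e^{-t_i}t_i^p+O_\prec(d^{-1/2}).\tag{8}$$
The second bound uses that $d^{-p}\|(W_i^\top)^{\otimes p}G_p\|_F^2$ has mean $t_i^p+O(1/d)$ and variance $O(d^{-p})$.

Write
$$v=G_1,\qquad v_i=\mathcal W(g\chi_i),\qquad \Theta_i=\mathcal W(\mathrm{He}_3(g)\chi_i),\qquad T_i=\mathcal W(g^{\otimes3}\chi_i)=\Theta_i+\iota(v_i),$$
where $\iota(w)$ is the sum of the three placements of $I\otimes w$. Then $\|v_i-v\|\prec1$, and $\Theta_i$ has covariance at most $CI$. All these variables come from odd functions of $g$. They are therefore independent of
$$A=d^{-1/2}\,\mathcal W(gg^\top)=d^{-1/2}(G_2+G_0I).$$

**The windows.** The matrix $G_2/\sqrt d$ is a GOE matrix. By [17, Theorem 2.2], its eigenvalue counting function differs from $d$ times the semicircle distribution function by $O_\prec(1)$, uniformly. Thus, w.o.p., every interval of length $\ell\ge\eta$ contains $O(\ell d)$ eigenvalues of $A$. It contains at least $c\ell d$ if it lies in $[-1,1]$.

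Let $J$ be the $kd\times d$ matrix that stacks $\delta_1,\dots,\delta_k$. Summing over intervals of length $\eta$ gives, w.o.p.,
$$\|\delta_a\|_F^2\prec b,\qquad \|h_a\|_F^2\asymp b,\qquad \|J\|^2=O(\log d),\qquad \|\delta_av_i\|\prec\sqrt b.\tag{9}$$

**Lemma 3 (Sampling Error).** *Let $\mathcal E=\widehat C_{ip}-C_{ip}$ come from one batch. Let the linear map $\Lambda$ and the matrices $B,P$ have polynomial size and be independent of that batch given $u$. Then*
$$\|\Lambda\mathcal E\|_2\prec\sqrt{d^p/n}\,\|\Lambda\|_F,\qquad \|B\mathcal EP\|\prec\sqrt{d^p/n}\,\big(\|B\|_F\|P\|+\|B\|\|P\|_F\big).$$

**Proof.** Given $u$, every fixed moment of $y$ is $\prec1$. Also $\mathbb E\|\Lambda\mathrm{He}_p(x)\|_2^2\le p!\|\Lambda\|_F^2$. By Hölder's inequality and (G1), every fixed $L^q$ norm of $y\Lambda\mathrm{He}_p(x)$ is $\prec\|\Lambda\|_F$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives the first bound.

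For $Q=yB\,\mathrm{He}_p(x)P$, the same estimate gives
$$\|\mathbb EQQ^\top\|\prec\|B\|^2\|P\|_F^2,\qquad \|\mathbb EQ^\top Q\|\prec\|B\|_F^2\|P\|^2,\qquad \|Q\|\prec\|B\|_F\|P\|_F.$$
Truncate $Q$ and apply the matrix Bernstein inequality [18]. Its term $\|B\|_F\|P\|_F/n$ is dominated by the variance term, because $\|B\|_F\le\sqrt d\,\|B\|$. ∎

## B Proof of Lemma 1

We omit the agent's index, except on $v_i$. By (8) and Lemma 3, both $\hat t-t$ and $\hat\gamma-\gamma$ are $O_\prec(d^{-1/2})$. Put $V=\sqrt\gamma\,W$, and define $E,F$ by
$$d^{-1/2}\widehat C_2=V^\top(A+E)V,\qquad \widehat\Sigma=V^\top(I+F)V.$$

**The error $E$.** It is the sum of a sampling error and $d^{-1/2}R$, where $R=\mathcal W(gg^\top(\chi-1))$. By (7),
$$\mathbb E[R\mid G_0,G_2]=(c_0\Gamma-I)G_0+(c_0\Gamma G_2\Gamma-G_2)+\tfrac{c_0}2\operatorname{tr}\big((\Gamma-I)G_2\big)\Gamma,$$
which has operator norm $\prec d^{-1/2}$.

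The remainder $R^\perp$ is Gaussian and independent of $A$. It satisfies
$$\operatorname{Var}\langle R^\perp,P\rangle\le\mathbb E\big[(\chi-1)^2(g^\top Pg)^2\big]\le Cd^{-1}\big(\|P\|_F^2+(\operatorname{tr}P)^2\big).$$
Comparison with $d^{-1/2}(G+\xi I)$ gives $\|\delta_aR^\perp\delta_a\|\prec\sqrt{b/d}$. By Lemma 3, the sampling error contributes $O_\prec(\sqrt{db/n})$ to $\|\delta_aE\delta_a\|$. Altogether,
$$\|\delta_aE\delta_a\|\prec\sqrt{\nu b}/d.\tag{10}$$

**The error $F$.** We have $C_3C_3^\top=\gamma^2W^\top T(S\otimes S)T^\top W$. As a matrix,
$$T=\Theta+v_i\operatorname{vec}(I)^\top+R',\qquad \|R'\|\le2\|v_i\|\prec\sqrt d.$$
Also $\|\Theta\|,\|T\|\prec d$ and $\|\Theta\operatorname{vec}(S^2)\|\prec d$.

By (7) and Wick's formula, the mean of $\Theta(S\otimes S)\Theta^\top$ is $t^2d^2I+O(d)$ in operator norm. By (G4) and (G3), its fluctuation is $\prec d^{3/2}$. Hence
$$T(S\otimes S)T^\top=t^2d^2I+\operatorname{tr}(S^2)\,v_iv_i^\top+O_\prec(d^{3/2}).$$

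Let $B$ be determined by $u$, with $\|B\|=O(1)$. Lemma 3 with $P=I$ gives $\|\widehat C_3'\|\prec d\sqrt\nu$. Apply it again to the two terms of
$$\widehat C_3\widehat C_3'^\top-C_3C_3^\top=\mathcal E\,\widehat C_3'^\top+C_3\,\mathcal E'^\top,$$
with $P=\widehat C_3'^\top B^\top$ and $P=C_3^\top B^\top$ respectively. This gives
$$\|B(\widehat C_3\widehat C_3'^\top-C_3C_3^\top)B^\top\|\prec\nu d\,\|B\|_F.$$
Therefore $F=\kappa\,v_iv_i^\top/d+F_0$, where $0\le\kappa\le C$ and
$$\|BF_0B^\top\|\prec d^{-1/2}+\nu\|B\|_F/d.$$

Taking $B=I$ shows that $\|F_0\|\prec\nu/\sqrt d\ll1$. Thus $\|F\|_F\prec\nu$, and w.o.p. $I+F$ and its inverse are bounded. Since $UU^\top=(I+F)^{-1}$, this proves every claim except (6). Taking $B=\delta_a$ and using $b\le\sqrt d$ gives
$$\|\delta_aF\delta_a\|\prec d^{-1/2}+\nu\sqrt b/d.\tag{11}$$

**The pencil.** For $z=\eta(a+\mathrm i)$, we have $H_a=\eta\operatorname{Im}(\widetilde A-z)^{-1}$. Moreover,
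$$\eta\,U(\widetilde A-z)^{-1}U^\top=\eta(A-z+E-zF)^{-1}=\delta_a\big(\Omega+\eta^{-1}\delta_a(E-zF)\delta_a\big)^{-1}\delta_a,$$
where $\Omega=\eta^{-1}\delta_a(A-z)\delta_a$ is unitary. Since $|z|\le2k\eta$, equations (10), (11) and (3) bound the perturbation of $\Omega$ by
$$O_\prec\big(\sqrt{\nu/b}+k/\sqrt d+k\nu\sqrt b/d\big)\ll1.$$
Expand the inverse in a Neumann series and take imaginary parts. The leading term is $h_a$, which proves (6). ∎

## C A Uniform Bound for the Cubic Form

The windows and the iterates depend on $T_i$, so we need a bound that is uniform over them. Let
$$\mathcal K=\Big\{\sum_a\delta_aK_a\delta_a:\ \sum_a\|K_a\|_F^2\le1\Big\}.$$
Its elements have the form $Y=J^\top KJ$, with $K$ block diagonal. The *unfiltered case* means $k=1$, $b=d$ and $\delta_1=J=I$.

Expanding $X$ and $Y$ in singular vectors gives the elementary inequality
$$\|(X\otimes Y\otimes Z)T\|_F\le\|X\|_F\|Y\|_F\|Z\|\,\|T\|_{\rm inj}.\tag{12}$$

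**Lemma 4 (Cubic Form).** *In both the filtered and unfiltered cases, $\|J^{\otimes3}T_i\|_{\rm inj}\prec\sqrt{kb}$, and*
$$\sup_{Y_1,Y_2,Y_3\in\mathcal K}\big|\langle T_i,(Y_1\otimes Y_2\otimes Y_3)T_j\rangle-\operatorname{tr}Y_1\operatorname{tr}Y_2\operatorname{tr}Y_3\big|\prec b\sqrt k.$$

**Proof.** Condition on $A$. The injective norm bound holds for $\Theta_i$ by (G2) and (G3), and for $\iota(v_i)$ by (9).

*Step 1: terms containing $\iota$.* Up to symmetry and replacing $T_j$ by a tensor $\Theta$, each has the form
$$\big\langle(K_1^\top JJ^\top K_2)\otimes(K_3^\top Jv_i),\ J^{\otimes3}T_j\big\rangle,\qquad Y_l=J^\top K_lJ.$$
The matrix has nuclear norm at most $\|J\|^2$. The vector has norm at most $\max_a\|\delta_av_i\|\prec\sqrt b$. Each term is therefore $\prec b\sqrt k$. It remains to treat the pair $\Theta_i,\Theta_j$.

*Step 2: the mean.* Apply Wick's formula under (7). A pair of indices from different Hermite factors contributes $\Gamma$, and a pair within one factor contributes $\Gamma-I$. One pairing gives $c_0\prod_l\operatorname{tr}(Y_l\Gamma)$. In every other pairing, at most one trace contains just a single $Y_l$.

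For $Y\in\mathcal K$ we have $\|Y\|_F\prec1$, $|\operatorname{tr}Y|\prec\sqrt{kb}$ and $|\operatorname{tr}(Y\Gamma)-\operatorname{tr}Y|\prec d^{-1/2}$. A trace containing two or more of the $Y_l$ is $\prec1$. Since $kb\le d$, the mean is $\prod_l\operatorname{tr}Y_l+O_\prec(\sqrt{kb})$.

By (G4), it now suffices to bound the expected supremum of
$$\Phi=|\langle G',(Y_1\otimes Y_2\otimes Y_3)G\rangle|.$$

*Step 3: banded matrices.* Suppose that each $Y_l$ has Frobenius norm at most 1, is supported within distance $B$ of the diagonal, and has its nonzero columns in a fixed set $\mathcal J$. We claim that
$$\mathbb E\sup\Phi\le C\sqrt{|\mathcal J|B}\,\log^4d.\tag{13}$$
Cut the indices into consecutive blocks of length $B$. Each $Y_l$ is a sum of three matrices with at most one nonzero block in each block row and block column. Their singular vectors can be chosen within single blocks.

Group the singular values numbered $N,\dots,2N-1$, for $N=1,2,4,\dots$. Such a piece has rank at most $N$ and operator norm at most $N^{-1/2}$. Fix one type of piece for each $Y_l$, and let $N$ be the largest of the three parameters. Given $G$, inequality (12) bounds the standard deviation of the form by
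$$N^{-1/2}\|G|_{\mathcal J^3}\|_{\rm inj},\qquad\text{where}\quad \mathbb E\|G|_{\mathcal J^3}\|_{\rm inj}\le C\sqrt{|\mathcal J|}.$$
These triples have a $d^{-10}$-net with logarithmic size $O(NB\log d)$, and the discretization error is negligible. The Gaussian maximal inequality gives $C\sqrt{|\mathcal J|B\log d}$. Summing over the $O(\log^3d)$ types proves (13). By symmetry, (13) also holds with rows in place of columns.

Taking $B=|\mathcal J|=d$ settles the unfiltered case.

*Step 4: the filtered case.* Work in the ordered eigenbasis of $A$. Let $\mu_x$ be the eigenvalues of $A/\eta$, and put
$$w_{xy}=1+|\mu_x-\mu_y|,\qquad \ell_x=\max(k,|\mu_x|).$$
The diagonal entries of $\delta_a$ satisfy
$$\delta_a(x)^{-2}+\delta_a(y)^{-2}\ge w_{xy}/2,\qquad \sum_a\delta_a(x)^2\le\frac{Ck\log d}{\ell_x}.$$
Consequently,
$$\sum_a\delta_a(x)^2\delta_a(y)^2\le\frac{Ck\log d}{w_{xy}\min(\ell_x,\ell_y)}.$$
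Split the entries of $Y\in\mathcal K$ according to the dyadic sizes $(w,\ell,\ell')$ of $(w_{xy},\ell_x,\ell_y)$. Put $\varrho=\min(\ell,\ell')/k$. By Cauchy–Schwarz in $a$, such a piece has squared Frobenius norm at most $C\log d/(w\varrho)$.

Take one piece from each $Y_l$, and let a star denote the maximum over the three. By the eigenvalue counts, these pieces have bandwidth $O(w^*b)$ and occupy $O(\ell^*b)$ rows and $O(\ell'^*b)$ columns. By (13), their contribution is, up to logarithms,
$$b\,\Big(\frac{w^*\min(\ell^*,\ell'^*)}{\prod_lw_l\varrho_l}\Big)^{1/2}.$$
By symmetry, assume that $w^*=w_1$ and $\ell_1\le\ell_1'$, so $\ell_1=k\varrho_1$. Since $|\ell_x-\ell_y|\le w_{xy}$, we have $\ell_l\le Ckw_l\varrho_l$ for $l=2,3$. Thus $w^*\ell^*\le Ck\prod_lw_l\varrho_l$, and the contribution is $O(b\sqrt k)$ up to logarithms. There are only polylogarithmically many triples. ∎

## D Proof of Lemma 2

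Call the agents 1 and 2. Up to positive factors $\gamma_i^{\pm1/2}$,
$$\tilde v_i=U_i^\top(v+e_i),\qquad \widetilde T_i=(U_i^\top)^{\otimes3}T_i+\mathcal E_i.$$
Here $\|e_i\|\prec1$, and $\mathcal E_i$ obeys Lemma 3 with the factor $\sqrt\nu$. For $\overline X$ we have $\mathcal E_2=0$. The omitted factors only rescale each node by a constant.

Put $M=U_1^\top U_2$ and $\langle Q,Q'\rangle_\Pi=\langle Q,\Pi Q'\rangle$. Since $0\preceq H_{ia}\preceq I$ and $\sum_aH_{ia}\preceq5I$, we have $0\preceq\Pi\preceq5I$ and $\|\Pi M\|=O(1)$. We measure a node with value $\Pi Q$ by its overlap
$$m(Q)=\langle Q,M\rangle_\Pi/\|Q\|_\Pi.$$

**Consequences of Lemma 1.** Write $\overline H_{ia}=U_iH_{ia}U_i^\top$. By (6) and (9), w.o.p.,
$$\|\delta_a^{-1}U_iH_{ia}^{1/2}\|\le C,\qquad \operatorname{tr}H_{ia}\prec b,\qquad \|M\|_\Pi^2=\sum_a\langle\overline H_{1a},\overline H_{2a}\rangle\asymp kb.\tag{14}$$
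Also $\|Q\|_\Pi^2=\sum_a\|H_{1a}^{1/2}QH_{2a}^{1/2}\|_F^2$. Hence $Y=U_1(\Pi Q)U_2^\top$ satisfies
$$Y\in C\|Q\|_\Pi\,\mathcal K,\qquad \operatorname{tr}Y=\langle Q,M\rangle_\Pi.\tag{15}$$
Both (14) and (15) also hold in the unfiltered case, with $H_{i1}=I$ and $\Pi$ the identity.

**The leaves.** Let $Q_0=\tilde v_1\tilde v_2^\top$. Then
$$\|Q_0\|_\Pi^2=\sum_a(\tilde v_1^\top H_{1a}\tilde v_1)(\tilde v_2^\top H_{2a}\tilde v_2)\prec kb^2,$$
$$\langle Q_0,M\rangle_\Pi=\sum_a\big\langle\overline H_{1a}(v+e_1),\overline H_{2a}(v+e_2)\big\rangle.$$
By (6) and (9), $\|\overline H_{ia}(v+e_i)-h_av\|\ll\sqrt b$ w.o.p. Since $v$ is standard Gaussian and independent of $A$, also $\|h_av\|^2\asymp b$ w.o.p. Thus $\langle Q_0,M\rangle_\Pi\ge ckb$. For every $\epsilon>0$, it follows that $m(Q_0)\ge d^{-\epsilon}\sqrt k$ w.o.p.

**One step.** The following argument covers both the filtered and unfiltered cases. Normalize the children so that $\|Q\|_\Pi=\|Q'\|_\Pi=1$. Let their overlaps be $m,m'$, and put $X=\Pi Q$ and $X'=\Pi Q'$. We claim that
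$$\mathcal T(X,X')=mm'M+D+N,\tag{16}$$
$$\|D\|_\Pi\prec b\sqrt k,\qquad \|N\|_\Pi\prec b\sqrt{k\nu_*},\qquad |\langle N,M\rangle_\Pi|\prec\sqrt{\nu_*d}.$$
Here $N$ collects the terms that contain $\mathcal E_1$ or $\mathcal E_2$. The bound on $D$ follows from (15) and Lemma 4, by testing against all $Q''$ with $\|Q''\|_\Pi\le1$.

Consider the term of $N$ that pairs $\mathcal E_1$ with a tensor $\mathcal S$ of agent 2. Given everything else, it is linear in $\mathcal E_1$. With the output measured in $\|\cdot\|_\Pi$, this linear map has squared Frobenius norm
$$\sum_a\operatorname{tr}(H_{1a})\,\|(X\otimes X'\otimes H_{2a}^{1/2})\mathcal S\|_F^2.$$
If $\mathcal S=(U_2^\top)^{\otimes3}T_2$, then (12), (14) and (15) bound this by $O_\prec(b\|J^{\otimes3}T_2\|_{\rm inj}^2)=O_\prec(kb^2)$. If $\mathcal S=\mathcal E_2$, Lemma 3 bounds it by $O_\prec(\nu kb^2)$. Applying Lemma 3 to $\mathcal E_1$ gives the bound on $\|N\|_\Pi$. The remaining term is symmetric.

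For the last bound, apply Lemma 3 to the scalar $\langle\mathcal E_1,(X\otimes X'\otimes\Pi M)\mathcal S\rangle$. In the first case, the second tensor has norm $\prec\sqrt d$, by (12) and $\|T_2\|_{\rm inj}\prec\sqrt d$. In the second case it has norm $\prec\sqrt{\nu d}$, by Lemma 3. This proves (16).

Suppose that $mm'\gg\sqrt b$ and $mm'kb\gg\sqrt{\nu_*d}$. Then (16) gives $\langle\mathcal T(X,X'),M\rangle_\Pi\ge c\,mm'kb$. The overlap of the parent therefore satisfies, w.o.p.,
$$m^+\ge d^{-\epsilon}\min\big(\sqrt{kb},\ mm'\sqrt{k/\nu_*}\big).\tag{17}$$

**The lower levels.** Overlaps start at $d^{-\epsilon}\sqrt k$. For small $\epsilon$, both conditions for (17) follow from (3). Since $k^2\gg\nu_*$, the lower bound on the overlap grows by a fixed power of $d$ at each level until it reaches $d^{-\epsilon}\sqrt{kb}$. The number of levels needed depends only on $\alpha$.

**The upper levels.** Since $\|\Pi Q\|_F\le\sqrt5\|Q\|_\Pi$, the unfiltered overlaps start at $cd^{-\epsilon}\sqrt{kb}$. As $kb\gg\max(\sqrt d,\nu_*)$, the unfiltered form of (17) applies:
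$$m^+\ge d^{-\epsilon}\min\big(\sqrt d,\ mm'/\sqrt{\nu_*}\big).$$
The bound again grows by a fixed power of $d$ per level. For large constant $r$, both children of the root have overlap at least $d^{1/2-\epsilon}$. At the root, dividing (16) by $mm'$ gives $\|\Delta\|_F\prec\sqrt{\nu_*}$.

Finally, the unnormalized inner product of a leaf with $M$ is at least $ckb$. At each internal node it is at least $ckb$ times the product of the inner products of the children. Hence $c_{12}\ge1$ for large $d$. ∎

## E Proof of Theorems 1 and 2

There are polynomially many agents, so Lemmas 1 and 2 hold for all agents and pairs at once. In this appendix, matrix errors are measured in Frobenius norm.

**Theorem 1.** We first show that, for some scalar $c_j>0$,
$$X_j/c_j=U_1^\top U_j+O_\prec(\nu).\tag{18}$$
For $\alpha>13/5$, this is Lemma 2.

Otherwise, condition on $u$, on all pilot data, and on all data of agents 1 and $j$. The summands in (4) are then independent. Each is linear in every fresh tensor of its relay, so its conditional mean is
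$$\overline X_{1i}\overline X_{ji}^\top=c_{1i}c_{ji}\big(U_1^\top U_i+O_\prec(\sqrt\nu)\big)\big(U_i^\top U_j+O_\prec(\sqrt\nu)\big)=c_{1i}c_{ji}\big(U_1^\top U_j+O_\prec(\nu)\big).$$
Set $c_j=\sum_ic_{1i}c_{ji}\ge s-2$. The norm of a summand is bounded by a constant times a product of boundedly many norms $\|\tilde v\|$ and $\|\widetilde T\|_F$. Each of its fixed conditional $L^q$ norms is thus $\prec d^{C_1}$, where $C_1$ depends only on $r$. By Marcinkiewicz–Zygmund, the sum fluctuates by $O_\prec(d^{C_1}\sqrt s)$. This proves (18) with $\beta_0=2C_1$.

Let $O_i$ be the polar factor of $U_i$. Lemma 1 gives $U_i=O_i+O_\prec(\nu)$. The matrix $\widehat O_j$ is a nearest orthogonal matrix to $X_j/c_j$, so $\widehat O_j=O_1^\top U_j+O_\prec(\nu)$. Since $W_j=\gamma_j^{-1/2}U_j\widehat\Sigma_j^{1/2}$, the theorem holds with $O=O_1^\top$. All tensors have bounded order and all trees have bounded size, so the running time is polynomial. ∎

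**Theorem 2, upper bound.** Fix $3\le p<\beta$. By (G3), every $d\times d^{p-1}$ flattening of $G_p$ has operator norm $\prec d^{(p-1)/2}$. Changing one factor at a time gives, uniformly over matrices $B,B'$ of bounded operator norm,
$$\|(B^{\otimes p}-B'^{\otimes p})G_p\|_F\prec d^{(p-1)/2}\|B-B'\|_F.\tag{19}$$
W.o.p., each $\widehat W_j$ and its inverse are bounded. By (8), (19) and Theorem 1, the conditional mean of every summand in (5) is within $O_\prec(\nu d^{(p-1)/2})$ of $O^{\otimes p}G_p$. The sampling errors are conditionally independent, so their average has norm $\prec d^p/\sqrt{sn}$.

Both errors are $\ll d^{p/2}$. Applying (8) and (19) again shows that each agent estimates $C_{jp}$ with error $\ll d^{p/2}$. For $p\le2$, the same follows from Lemma 3.

By (1), $\hat f_j$ is w.o.p. within $o(1)$ of the part of $f_j$ of degree below $\beta$. The exceptional event contributes $o(1)$ to the risk, because $\|\hat f_j\|_{L^2}\le d$. Finally, $\mathbb E\|f_j\|_{L^2}^2=1$, and each fixed degree $p\ge0$ contributes $e^{-t_j}t_j^p/p!+o(1)$ to this total.

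**Theorem 2, lower bound.** Given the inputs and projections, the optimal predictor is the GP posterior mean. It lies in a space of at most $sn$ functions that does not depend on $u$.

Fix $P$ and project onto the degrees $\beta<p\le P$. By (8), the projection of $f_j$ is within $o(1)$ in mean square of the Gaussian function with coefficients $\gamma_j(W_j^\top)^{\otimes p}G_p$. The covariance operator of that function has norm $O(d^{-\lceil\beta\rceil})$. A space of dimension $sn$ therefore captures only $O(d^{\beta-\lceil\beta\rceil})=o(1)$ of its variance. The risk is at least $\sum_{\beta<p\le P}e^{-t_j}t_j^p/p!-o(1)$. Now let $P\to\infty$. ∎

## F Proof of Theorem 3

We use the van Trees argument [15] along directions that preserve the linear and quadratic Taylor coefficients.

Let $W_i=I$ for $i>1$, and give $W=W_1$ the prior $I+G/(10\sqrt d)$. This prior violates the singular value bounds with probability $e^{-\Omega(d)}$. We may assume $\|\widehat S\|\le L^2$, so that event has a negligible effect on the risk.

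Expanding the kernel gives
$$u(z)=e^{-\|z\|^2/2d}\sum_p\frac{\langle Z_p,z^{\otimes p}\rangle}{\sqrt{p!\,d^p}},$$
where the $Z_p$ are independent standard Gaussian symmetric tensors. Reveal $Z_0,Z_1,Z_2$ to the estimator, and write $z_l$ for the projected inputs. Given these, the labels are Gaussian. Their means are $e^{-\|z_l\|^2/2d}q(z_l)$, where $q$ is the sum of the terms with $p\le2$. Their covariance is $K+\sigma^2I$, where
$$K_{lm}=e^{-(\|z_l\|^2+\|z_m\|^2)/2d}\,\psi(z_l^\top z_m/d),\qquad \psi(t)=e^t-1-t-t^2/2.$$

Put $B=Z_2/\sqrt d$. Let $\Xi$ run through an orthonormal basis of the antisymmetric matrices with $\Xi Z_1=0$. Let $\partial_\Xi$ differentiate along the vector field $\dot W=\Xi BW$. This field has divergence $d\operatorname{tr}(\Xi B)=0$, and it satisfies $\partial_\Xi q(Wx)=0$.

**Information.** Since $\sum_\Xi(a^\top\Xi a')^2\le\|a\|^2\|a'\|^2$, every fixed moment of $\sum_\Xi(\partial_\Xi(z_l^\top z_m/d))^2$ is bounded. After summing squared derivatives over $\Xi$ and taking expectations:

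- each of the $n$ affected means and diagonal entries contributes $O(1)$;
- each of the at most $2sn^2$ affected off-diagonal entries contributes $O(d^{-2})$.

For the second item, $|\psi(t)|+|\psi'(t)|\le Ct^2e^{|t|}$, the Gaussian prefactor cancels $e^{|t|}$, and $z_l^\top z_m/d$ is $O(d^{-1/2})$ in every $L^q$.

The prior has score $-100d\langle W-I,\Xi BW\rangle$, whose squares sum to $O(d^3)$ in expectation. Let $\pi$ be the joint density of $W$ and the labels, given the inputs and $Z_0,Z_1,Z_2$. The Gaussian Fisher information formula and $K+\sigma^2I\succeq\sigma^2I$ give
$$\mathbb E\sum_\Xi(\partial_\Xi\log\pi)^2\le C(d^3+n+sn^2/d^2).\tag{20}$$

**Sensitivity.** Put $N_\Xi=\Xi B-B\Xi$. Then $\partial_\Xi(W^\top W)=W^\top N_\Xi W$. This has prior mean $N_\Xi$, because $\operatorname{tr}N_\Xi=0$. Diagonalizing $B$ and removing the $d-1$ excluded directions gives
$$\sum_\Xi\|N_\Xi\|_F^2\ge d\|B\|_F^2-(\operatorname{tr}B)^2-4d\|B\|^2.$$
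Hence there is an event $\mathcal A$, determined by $Z_2$ and of probability at least $1/2$, on which $\|B\|\le2$ and this sum is at least $d^2/4$.

Integration by parts in $W$ gives
$$\mathbb E\,\mathbf 1_{\mathcal A}\sum_\Xi\langle\widehat S-W^\top W,N_\Xi\rangle\,\partial_\Xi\log\pi=\mathbb E\,\mathbf 1_{\mathcal A}\sum_\Xi\|N_\Xi\|_F^2\ge d^2/8.$$
On $\mathcal A$, every matrix $D$ satisfies $\sum_\Xi\langle D,N_\Xi\rangle^2\le16\|D\|_F^2$. Cauchy–Schwarz and (20) now yield
$$\mathbb E\|\widehat S-W^\top W\|_F^2\ge\frac{cd^4}{d^3+n+sn^2/d^2}\ge c'\min\Big(d,\frac{d^6}{sn^2}\Big).$$

For the last claim, clip the singular values of $\widehat W_1$ at $L$, which cannot increase its loss. Then use $\|\widehat W_1^\top\widehat W_1-W_1^\top W_1\|_F\le2L\|\widehat W_1-OW_1\|_F$. ∎

## G Proof of Theorem 4

Condition on the shared randomness, and let $M_i(u)=\mathbb E[W_i\widehat W_i^\top\mid u]$. The agents are independent given $u$, so
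$$\mathbb E\langle\widehat W_1^\top\widehat W_2,W_1^\top W_2\rangle=\mathbb E\langle M_1,M_2\rangle.$$
It suffices to show that $\mathbb E\|M\|_F^2\le C(1+\sqrt{n/d})$ for $M=M_i$. We have $\|M\|\le L$. Haar invariance gives $M(u\circ O^\top)=OM(u)$ for every orthogonal $O$.

The Mercer expansion under $\mathcal N(0,I_d)$ [20, Section 4.3.1] has the form
$$u=\sum_p\sqrt{\lambda_p}\,\langle Z_p,\Phi_p\rangle,\qquad \lambda_p=(1-\rho)^d\rho^p\le d^{-p},$$
where $\rho\in(0,1)$ solves $\rho=(1-\rho)^2/d$. The $Z_p$ are again independent standard Gaussian symmetric tensors. Each $\Phi_p$ is a radial function times a dilated Hermite tensor, and the coordinates of the $\Phi_p$ are orthonormal in $L^2$. Rotating $u$ by $O$ sends $Z_p$ to $O^{\otimes p}Z_p$.

**Smoothness.** Perturbing $u$ in a direction $h$ has score $\sigma^{-1}\sum_l\xi_lh(W_ix_l)$, whose variance is $n\|h\|_{L^2}^2/\sigma^2$. Apply Cauchy–Schwarz to each entry of $W_i\widehat W_i^\top$, optimize over $h$, and sum over the entries. This gives
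$$\sum_p\lambda_p^{-1}\,\mathbb E\|\nabla_{Z_p}M\|_F^2\le nL^2d/\sigma^2.$$
Expand $M$ in Hermite polynomials of the $Z_p$. A term of degree $j_p$ in each $Z_p$ has weight $\sum_pj_p/\lambda_p$ on the left side.

Let $N=\lceil\sqrt{n/d}\rceil\le d$. Let $M^\circ$ collect the terms that involve only $Z_0,Z_1,Z_2$ and have degree at most $N$ in $Z_2$. Every other term has weight at least $Nd^2$, so
$$\mathbb E\|M-M^\circ\|_F^2\le\frac{nL^2}{\sigma^2Nd}\le C\sqrt{n/d}.$$

**Rank.** Each Hermite component of $M^\circ$ of fixed multidegree is an equivariant polynomial. By the first fundamental theorem for the orthogonal group [21], each of its columns is a linear combination of tensor contractions with one free index. That index must be joined to a copy of $Z_1$ through a chain of at most $N$ copies of $Z_2$. All columns of $M^\circ$ therefore lie in
$$\operatorname{span}(Z_1,Z_2Z_1,\dots,Z_2^NZ_1),$$
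so $M^\circ$ has rank at most $N+1$. Consequently,
$$\mathbb E\|M^\circ\|_F^2=\mathbb E\langle M,M^\circ\rangle\le L\sqrt{N+1}\,\big(\mathbb E\|M^\circ\|_F^2\big)^{1/2}.$$
Thus $\mathbb E\|M^\circ\|_F^2\le L^2(N+1)$. Adding this to the bound on $M-M^\circ$ proves the theorem. ∎
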